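# Nearly Tight Bounds for Simulating Randomized Streaming Algorithms in Distributed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ items are spread over a network of diameter $D$, and that a problem on these items has a one-pass streaming algorithm with $M\le N$ words of memory. Ben Basat et al. (SPAA 2025) simulate such an algorithm in the $\mu$-CONGEST model in $\widetilde O(D+M)$ rounds if it is fully mergeable, and in $O(\sqrt{NM}+D)$ rounds if it is one-way mergeable. We ask how much of this dependence on mergeability is inherent, and answer the question for randomized streaming algorithms.

Without mergeability, passing the state between clusters takes $O(\sqrt{N(D+M)}+D)$ rounds. With one-way mergeability, we improve the known bound to $O((NM)^{1/4}\sqrt{D+M}+D)$. Both simulations use extra memory per node proportional to the first term of their round complexity.

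Our main result is that both first terms are optimal in the worst case up to a factor $N^{\varepsilon}$, for every constant $\varepsilon>0$. This holds when $M$ is at least a suitable polylogarithm and the term exceeds $D+M$ by a polynomial factor. The lower bounds are for explicit promise problems on subdivided binary trees, and apply to all distributed algorithms, even with unlimited memory. In particular, a problem with a polylogarithmic-space randomized streaming algorithm can require $n^{1/2-\varepsilon}$ rounds on an $n$-node complete binary tree.

## 1 Introduction

Switches have little memory, so network statistics are often collected with streaming algorithms. A streaming algorithm assumes that one processor sees all the data, whereas in a network each node sees only a part. The usual remedy is to choose an algorithm whose summaries can be merged [1].

Ben Basat, Censor-Hillel, Chang, Han, Leitersdorf and Schwartzman [4] studied the resulting round complexity. Their simulations become faster as the summaries become more mergeable. Their lower bound for streaming simulation, however, concerns only simulations carried out by a single node. This suggests a question.

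> *Does a small streaming algorithm already imply a fast distributed algorithm? If not, how many rounds does each form of mergeability save?*

**The model.** In $\mu$-CONGEST [4], the network has $n$ nodes, diameter $D$ and maximum degree $\Delta$. In each synchronous round a node can send one word of $O(\log n)$ bits to each neighbor, and it can store $\mu$ words. The input consists of $N\le n^{O(1)}$ one-word items, at most $t_{\max}$ of them at any node. Logarithms are in base two.

A *streaming algorithm* reads the items once using $M$ words. If it is randomized, it must succeed with probability at least $2/3$ for every order fixed before its coins are tossed.

A *one-way mergeable summary* [1, 4] consists of two algorithms. Algorithm $A_2$ summarizes a set of items in $M$ words. Algorithm $A_1$ merges a summary made by $A_2$ into a summary made by either algorithm. As in the simulation of [4], we take $A_2$ to be a streaming algorithm, and both algorithms work in $O(M)$ words. The guarantee must hold for every partition and all orders fixed in advance. A summary is *fully mergeable* if any two summaries can be merged.

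To *simulate* one of these algorithms is to deliver its final state to all nodes, for orders and a partition that do not depend on its coins.

**Related work.** Feldman et al. [10] showed that a deterministic streaming algorithm for a symmetric total function yields a fully mergeable summary, with a quadratic increase in workspace. They also showed that this fails for promise problems. Their counterexample is hard for simultaneous messages but easy with interaction, so it gives no nontrivial round lower bound in a network.

Passing the state of a streaming algorithm between processors is a standard simulation; see [7] and, for expander clusters in CONGEST, [5]. Nanongkai, Das Sarma and Pandurangan [14] proved a lower bound of a similar square-root form for random walks, using two-party pointer chasing [15]. Our problems differ in that they have a short one-message protocol across *every* cut. We know of no earlier lower bound for such streaming problems that applies to all distributed algorithms and is polynomially larger than $D+M$.

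### 1.1 Our Contributions

For $D=O(\log N)$ and a sufficiently large polylogarithmic $M$, the round complexities are as follows.

| Randomized streaming algorithm | Upper bound | Lower bound |
|---|---|---|
| No mergeability assumed | $\widetilde O(N^{1/2})$, state passing | $N^{1/2-\varepsilon}$, new |
| One-way mergeable | $\widetilde O(N^{1/2})$ in [4]; $\widetilde O(N^{1/4})$ here, with more memory | $N^{1/4-\varepsilon}$, new |
| Fully mergeable | polylogarithmic [4] | |

All our lower bounds use the following network. Let $\mathcal T_{d,\ell}$ be the complete binary tree with $N=2^d$ leaves, with every edge replaced by a path of $\ell\ge1$ edges. It has maximum degree three and diameter $D=2d\ell$, and each leaf holds one item.

The lower bounds allow unlimited memory, shared randomness and knowledge of the topology. They only require the root to output one bit, correctly with probability $2/3$. Items have $O(\log N)$ bits, with a constant that depends on $\varepsilon$.

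#### 1.1.1 General streaming algorithms

**Background.** Any streaming algorithm can be simulated by gathering groups of items at leaders and letting the state visit the leaders in turn. This gives the following essentially folklore bound.

**Theorem 1.1.** *A streaming algorithm with $M\le N$ words can be simulated in $O(\sqrt{N(D+M)}+D)$ rounds, with $\mu=O(\Delta+t_{\max}+\sqrt{N(D+M)})$.*

**Our results.** After the gathering step, this simulation is entirely sequential. Nevertheless, it is nearly optimal.

**Theorem 1.2.** *For every constant $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $N=2^d$. Let $D=2d\ell$ and $M\ge\log^cN$, with $D+M\le N^{1-\varepsilon}$. Some promise problem on $N$ items has a randomized streaming algorithm with $M$ words, but requires at least*
$$N^{-\varepsilon}\sqrt{N(D+M)}$$
*rounds on $\mathcal T_{d,\ell}$.*

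#### 1.1.2 One-way mergeable summaries

**Background.** The simulation of [4] summarizes clusters in parallel and sends all their summaries to one node. It takes $O(\sqrt{NM}+D)$ rounds and $O(\Delta+M)$ words of working memory.

**Our results.** With more memory, both stages of that simulation can be accelerated. The resulting bound is again nearly optimal.

**Theorem 1.3.** *A one-way mergeable summary with $M\le N$ words can be simulated in $O((NM)^{1/4}\sqrt{D+M}+D)$ rounds, with $\mu=O(\Delta+t_{\max}+(NM)^{1/4}\sqrt{D+M})$.*

**Theorem 1.4.** *For every constant $\varepsilon>0$ there is a constant $c$ such that the following holds for all sufficiently large $N=2^d$. Let $D=2d\ell$ and $M\ge\log^cN$, with $D+M\le N^{-\varepsilon}\sqrt{NM}$. Some promise problem on $N$ items has a randomized one-way mergeable summary with $M$ words, but requires at least*
$$N^{-\varepsilon}(NM)^{1/4}\sqrt{D+M}$$
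*rounds on $\mathcal T_{d,\ell}$.*

When the upper limit on $D+M$ in either lower bound fails, the corresponding simulation already takes $O(N^{\varepsilon/2}(D+M))$ rounds.

**Applications.** Theorem 1.4 also separates the two notions of mergeability in terms of summary size.

**Corollary 1.5.** *For every constant $0<\varepsilon<1/2$ and all sufficiently large $N=2^d$, some promise problem on $N$ items has a randomized one-way mergeable summary of polylogarithmic size, while every randomized fully mergeable summary for it needs more than $N^{1/2-\varepsilon}$ words.*

### 1.2 Technical Overview

We describe the case of polylogarithmic $M$ and $D$.

**A chain that advances in any order.** The answer lies at the end of a chain of keys $a_1,\dots,a_{r+1}$. Every non-root node of the binary tree is assigned a table of about $r$ bits. Looking up $a_t$ in the tables of *any* two siblings gives two shares of $a_{t+1}$. Each table is encoded in the items below its node, so that roughly $r$ of these items suffice for a lookup.

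Every large set of leaves has many members below both nodes of some sibling pair. Hence every stretch of roughly $r$ stream items advances the chain by one step, and roughly $r^2$ items reveal the answer. We can therefore take $r$ close to $\sqrt N$. If we instead take $r$ close to $N^{1/4}$, every partition of the input has either a large part or many parts. This yields a one-way mergeable summary.

**Why the network cannot skip ahead.** Every large subtree holds enough information to determine all the keys, so we cannot treat it as a single player. We study only its behavior on the edge to its parent. We prove, by induction from the leaves, that this behavior can be imitated by a process that receives $a_t$ only in the $t$-th phase of the execution. The error grows linearly with the number of nodes and phases. At the root, this makes the output almost independent of $a_{r+1}$.

**Borrowed tools.** The lookups come from the bounded-storage model [12, 16], and Dziembowski and Pietrzak [9] chained such lookups to force many rounds. The shares use the inner-product extractor [6], as in leakage-resilient storage [8]. We describe interactive processes in the style of Maurer's random systems [13]. The encoding combines low-degree extensions [3] with the bundling of code symbols from [2]. Gupta and Zhang [11] used locally decodable codes to protect a stream of fixed order against noise.

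### 1.3 The roadmap of the paper

Section 2 proves Theorems 1.2 and 1.4 and Corollary 1.5. Section 3 proves Theorems 1.1 and 1.3. Section 4 discusses the limits of these results.

## 2 Lower Bounds for Streaming Simulation

Both lower bounds follow from one construction.

**Proposition 2.1.** *For every constant $0<\eta<1$ there is a constant $c_0$ such that the following holds for all sufficiently large $N=2^d$. Let $r,m,\ell$ be positive integers with*
$$S:=r^2(m+\ell)N^{5\eta}\le N.$$
*There is a promise problem with a one-bit answer, whose instances consist of $N$ indexed items of $O_\eta(d)$ bits, with two properties.*

*(a) A randomized streaming algorithm with $md^{c_0}$ words, called the decoder, accepts any sequence of distinct items of an instance. It never outputs a wrong answer. If the sequence has at least $S$ items, it outputs the answer with probability at least $1-1/N$.*

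*(b) Place item $i$ at leaf $i$ of $\mathcal T_{d,\ell}$. Every distributed algorithm that succeeds with probability $2/3$ on all instances takes more than $(r-1)\max\{m,\ell\}$ rounds, even with $d^2$-bit messages.*

Throughout this section, $N$ is sufficiently large in terms of $\eta$. Distances between distributions are total variation distances.

### 2.1 The Hard Problem

We use one external result.

**Theorem (Zuckerman [17]).** *For all constants $\alpha,\delta,\gamma\in(0,1)$ there is a polynomial-time function $\mathrm{Ext}:\{0,1\}^d\times[\Lambda]\to\{0,1\}^{k}$, with $\Lambda=O(d)$ and $k\ge(1-\alpha)\delta d$, that has the following property. If $i$ has min-entropy at least $\delta d$ and $j\in[\Lambda]$ is uniform and independent of $i$, then $\mathrm{Ext}(i,j)$ is within distance $\gamma$ of uniform.*

**Lemma 2.2.** *For $R\le N^{1-3\eta}$, there is an encoding of strings $Z\in\{0,1\}^R$ by $N$ symbols $\mathrm{Enc}(Z)_i$ of $O_\eta(d)$ bits each, together with a randomized algorithm using $d^{O_\eta(1)}$ bits. The algorithm receives an index $j$ and then a stream of pairs $(i,\mathrm{Enc}(Z)_i)$ with distinct $i$. It either returns $Z_j$ or reports failure. If there are at least $RN^{3\eta}$ pairs, it fails with probability at most $N^{-5}$.*

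*Proof.* Put $s=\lceil d^{2/\eta}\rceil$ and $p=\max\{1,\lceil\log_sR\rceil\}\le d$. Let $Q$ be the least power of two that is at least $4ds$. Write $Z$ on a grid of side $s$ in $\mathbb F_Q^p$, padding with zeros. Interpolate it by a polynomial $P$ of total degree less than $ps\le Q/4$.

Form the binary word whose entries are $\langle\omega,P(x)\rangle$, for $x\in\mathbb F_Q^p$ and $\omega\in\mathbb F_2^{\log Q}$. Its length is
$$Q^{p+1}\le Rs^2(8d)^{p+1}\le RN^{\eta/2+o(1)}\le RN^\eta.$$

Let $\delta$ be the least multiple of $\eta$ with $N^{\delta-\eta}\ge Q^{p+1}$. Then $N^\delta<RN^{3\eta}\le N$, so $\delta$ is one of finitely many constants below one. Take Zuckerman's extractor with $\alpha=\eta$ and $\gamma=1/8$. Its output has at least $(\delta-\eta)d$ bits, so we can truncate it to a position in the binary word. The symbol $\mathrm{Enc}(Z)_i$ lists the entries at positions $\mathrm{Ext}(i,1),\dots,\mathrm{Ext}(i,\Lambda)$.

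Any $RN^{3\eta}$ symbols cover at least $7/8$ of the positions. For at least $3/4$ of the points $x$, they therefore cover more than half of the vectors $\omega$. These vectors span $\mathbb F_2^{\log Q}$, so they determine $P(x)$.

To recover the value at a grid point $x_0$, choose a uniform $e\in\mathbb F_Q^p$. Store every arriving entry that concerns a point $x_0+\theta e$ with $\theta\ne0$. Each such point is uniformly distributed. By Markov's inequality, with probability at least $1/2$ we obtain $P(x_0+\theta e)$ for at least $(Q-1)/2$ values of $\theta$. Interpolation then gives $P(x_0)$. Run $5d$ independent trials in parallel, and report failure if none obtains enough values. ∎

**Parameters.** Set
$$\lambda=\lceil m/\ell\rceil,\qquad B=\ell d^2,\qquad w=6d,\qquad \kappa=mwd,\qquad q=2r(\lambda B+5\kappa).$$
Let $K$ be the least power of two that is at least $16q$. Then $K=O(r(m+\ell)d^2)$, so $K\le N$. Since $(\lambda-1)\ell<m$, we also have
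$$6(\lambda-1)B\le\kappa. \tag{1}$$

**Keys and shares.** A *seed* is a string of $wd$ bits, read as $w$ integers of $d$ bits. A *key* is a string of $\kappa$ bits, read either as $m$ seeds or as an element of $\mathbb F=\mathbb F_{2^\kappa}$. A *share* is an element of $\mathbb F^4$. Two shares $y=(y_0,\dots,y_3)$ and $y'=(y'_0,\dots,y'_3)$ combine to the key
$$y\star y'=y_0+y'_0+y_1y'_1+y_2y'_2+y_3y'_3.$$
If either share is fixed and the other is uniform, then $y\star y'$ is uniform.

**Tables.** A *table* $X=(x,c_1,\dots,c_r)$ consists of a $w\times K$ array $x$ of $4wd$-bit cells and $r$ masks $c_t$ of $4\kappa$ bits. For a seed $z=(z_1,\dots,z_w)$ and a key $a$ with seeds $a^{(1)},\dots,a^{(m)}$, define
$$h_x(z)=\bigoplus_{i=1}^w x[i,\,z_i\bmod K],\qquad X[t,a]=c_t\oplus\big(h_x(a^{(1)}),\dots,h_x(a^{(m)})\big).$$
Thus $X[t,a]$ is a share. It depends on $O(md^3)$ bits of $X$, at positions determined by $t$ and $a$. A table has $O(r(m+\ell)d^5)$ bits.

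**Instances.** Assign a table $X_u$ to every non-root node $u$ of the complete binary tree of depth $d$. The promise is that there are keys $a_1=0,a_2,\dots,a_{r+1}$ with
$$X_u[t,a_t]\star X_{u'}[t,a_t]=a_{t+1}\quad\text{for all siblings }u,u'\text{ and all }t\le r. \tag{2}$$
The answer is the first bit of $a_{r+1}$.

Let $Z_u$ be the concatenation of the tables on the path from the root to $u$, including $X_u$, padded to a common length $R=O(r(m+\ell)d^6)$. The assumption $S\le N$ gives $R\le N^{1-3\eta}$. Put $g=\lceil\eta d\rceil$, and call a node *marked* if its height is divisible by $g$. We count each node among its own ancestors.

The item of leaf $i$ consists of $i$ and the symbols $\mathrm{Enc}(Z_u)_i$ for its marked ancestors $u$. There are at most $1+1/\eta$ such ancestors, so the item has $O_\eta(d)$ bits. It depends only on the tables on the path from the root to $i$.

### 2.2 The Streaming Decoder

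*Proof of Proposition 2.1(a).* Let $R'=\lceil RN^{3\eta}\rceil$ and $V=4d2^gR'$. The decoder divides the first $rV$ items into $r$ *windows* of length $V$. A stream of $S$ items is long enough, because
$$rV=O\big(r^2(m+\ell)d^7N^{4\eta}\big)\le S.$$

The decoder enters window $t$ knowing $a_t$. It selects $12d^2$ positions of the window independently and uniformly.

Suppose the item of leaf $i$ arrives at a selected position. For each non-root ancestor $u$ of $i$, let $u(i)$ be the highest marked node on the path from $u$ to $i$. The string $Z_{u(i)}$ contains $X_u$. For every bit needed to compute $X_u[t,a_t]$, the decoder starts the algorithm of Lemma 2.2. It feeds that algorithm the symbols of $Z_{u(i)}$ carried by the later items of the window that lie below $u(i)$.

If at the end of the window it has obtained the shares of two siblings, it computes $a_{t+1}$ by (2). Otherwise it gives up. The decoder uses $md^{O_\eta(1)}$ bits, and every value it computes is correct.

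Now fix a window. Walk down from the root, always choosing a child with at least as many window items as its sibling. The $d$ siblings left behind contain at least $V-1$ window items in total. Hence there are two siblings that each contain at least $V/(2d)$ of them.

Let $u$ be either sibling. Call a window item $i$ below $u$ *good* if at least $R'$ later window items lie below $u(i)$. There are at most $2^g$ possibilities for $u(i)$. So at most $2^gR'=V/(4d)$ items below $u$ are not good, and at least $V/(4d)$ are good.

The probability that no good item is selected is at most $(1-1/(4d))^{12d^2}\le N^{-3}$. If one is selected, Lemma 2.2 and a union bound over the $O(md^3)\le N^2$ required bits show that the share is recovered except with probability $N^{-3}$. Summing over the two siblings and the $r\le N$ windows bounds the failure probability by $4N^{-2}\le1/N$. ∎

In particular, the items determine the answer, so the problem is well defined.

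### 2.3 Two Extraction Lemmas

The first lemma says that limited information about an array does not help to predict a lookup at a new seed. Below, $U$ denotes an independent uniform string of the appropriate length.

**Lemma 2.3.** *Let the array $x$ be uniform. Let $Y$ be jointly distributed with $x$ and take at most $2^q$ values. Let $z$ be a uniform seed independent of $(x,Y)$. Then $(Y,z,h_x(z))$ is within distance $2^{1-w}$ of $(Y,z,U)$.*

*Proof.* Fix an event $\mathcal A$ on triples. For each value $\zeta$ of $Y$, put
$$\phi_\zeta(z,y)=\mathbf 1_{\mathcal A}(\zeta,z,y)-\Pr_U[(\zeta,z,U)\in\mathcal A],\qquad \Phi_\zeta(x)=\mathbb E_z\,\phi_\zeta(z,h_x(z)).$$
Expand $\mathbb E_x\Phi_\zeta(x)^q$ as an expectation over $q$ independent seeds. If one of the seeds reads a cell that no other seed reads, its hash value is uniform and independent of the others. The product of the $q$ factors then has mean zero. In every other case its absolute value is at most one.

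If a row has no cell that is read exactly once, then at least $q/2$ of its $q$ reads repeat an earlier read. This has probability at most $2^q(q/K)^{q/2}\le2^{-q}$. The reads in different rows are independent, so $\mathbb E_x\Phi_\zeta(x)^q\le2^{-qw}$.

Since $q$ is even, the probabilities of $\mathcal A$ under the two distributions differ by
$$|\mathbb E\,\Phi_Y(x)|\le\Big(\sum_\zeta\mathbb E_x\Phi_\zeta(x)^q\Big)^{1/q}\le2^{1-w}.\qquad∎$$

The second lemma says that a short conversation between the holders of two shares does not reveal the key, even to one of the holders.

**Lemma 2.4.** *Let $y,y'$ be independent uniform shares. Suppose that $\Pi$ takes at most $2^\kappa$ values and that $y,y'$ are independent given $\Pi$. Then $(\Pi,y,y\star y')$ is within distance $2^{-\kappa}$ of $(\Pi,y,U)$.*

*Proof.* Fix a value $\pi$ of $\Pi$. Let $\beta$ and $\beta'$ be the largest point probabilities of $y$ and $y'$ given $\pi$. Conditional independence gives $\Pr[\pi]\beta\beta'\le|\mathbb F|^{-8}$.

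For a fixed share $s$, let $\nu_s$ be the law of $s\star y'$ given $\pi$, and put
$$\chi_\pi(s)=|\mathbb F|\sum_a\nu_s(a)^2-1\ge0.$$
For distinct shares $y',y''$ and a uniform $s$, we have $\Pr[s\star y'=s\star y'']\le1/|\mathbb F|$. Hence the average of $\chi_\pi(s)$ over uniform $s$ is at most $|\mathbb F|\beta'$. It follows that
$$\Pr[\pi]\cdot\mathbb E[\chi_\pi(y)\mid\pi]\le\Pr[\pi]\cdot|\mathbb F|^4\beta\cdot|\mathbb F|\beta'\le|\mathbb F|^{-3}.$$
Summing over $\pi$ gives $\mathbb E\,\chi_\Pi(y)\le|\mathbb F|^{-2}$. The distance of $\nu_s$ from uniform is at most $\sqrt{\chi_\pi(s)}$, so Jensen's inequality completes the proof. ∎

### 2.4 Timely Systems

We now describe the behavior of a subtree on the edge to its parent.

An *interaction* between an *environment* and a *system* has $r$ phases of $\lambda$ rounds each. In every round the environment sends $B$ bits and then the system replies with $B$ bits. Both parties have private coins. Both may also depend on a sequence $k=(k_1,\dots,k_{r+1})$ of independent random variables with a specified law. We use two such sequences:

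- The *plain sequence* is $a=(a_1,\dots,a_{r+1})$, where $a_1=0$ and the other keys are uniform.
- The *extended sequence* has $k_t=(a_t,y_t)$ for $t\le r$ and $k_{r+1}=a_{r+1}$. From now on $y_t$ denotes a whole share, uniform and independent of everything else in the sequence.

For a party $\mathsf A$ and a transcript prefix $\sigma$, let $\mathsf A(\sigma\mid k)$ be the probability that $\mathsf A$ sends its messages in $\sigma$ when it is fed the other party's messages in $\sigma$. With environment $\mathsf E$ and system $\mathsf W$, the transcript $\tau$ satisfies
$$\Pr[k,\tau]=\Pr[k]\,\mathsf E(\tau\mid k)\,\mathsf W(\tau\mid k).$$
We call this the law of the interaction, and write $\tau_{<t}$ for the messages before phase $t$.

**Definition 2.5.** A party is *timely* if it can be implemented while receiving $k_t$ only at the start of phase $t$. In particular, it never receives $k_{r+1}$.

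A system $\mathsf W$ is *$\gamma$-timely* if there is one timely system $\mathsf W'$ such that, for every timely environment, the interactions with $\mathsf W$ and $\mathsf W'$ have laws within distance $\gamma$.

An interaction is *$\delta$-fresh* if, for every $t$, the law of $(k_{<t},\tau_{<t},k_t)$ changes by at most $\delta$ when $k_t$ is replaced by an independent copy.

**Lemma 2.6.** *For every system or environment $\mathsf A$ there is a timely party $\mathsf A^*$ with the following property. If the interaction of $\mathsf A$ with a timely partner $\mathsf C$ is $\delta$-fresh, then its law is within distance $r\delta$ of that of the interaction of $\mathsf A^*$ with $\mathsf C$.*

*Proof.* Put $\bar{\mathsf A}(\sigma\mid k_{\le t})=\mathbb E_{k_{>t}}\mathsf A(\sigma\mid k)$. In phase $t$, after the prefix $\sigma$, let $\mathsf A^*$ send the message $b$ with probability
$$\bar{\mathsf A}(\sigma b\mid k_{\le t})\big/\bar{\mathsf A}(\sigma\mid k_{\le t}).$$
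It sends a fixed message if the denominator is zero. This party is timely and does not depend on $\mathsf C$.

Since $\mathsf C$ is timely, its interaction with $\mathsf A$ satisfies
$$\Pr[k_{\le t},\sigma]=\Pr[k_{\le t}]\,\mathsf C(\sigma\mid k_{\le t})\,\bar{\mathsf A}(\sigma\mid k_{\le t})$$
for every prefix $\sigma$ within the first $t$ phases.

Generate both interactions in the order $k_1$, the messages of phase 1, $k_2$, and so on. By the last equation, every message has the same conditional law in both. Under $\mathsf A^*$, each $k_t$ is independent of what precedes it. Couple the two interactions optimally at each step. The probability that they first differ at $k_t$ is zero for $t=1$, and at most $\delta$ for each of the other $r$ values of $t$. ∎

The next lemma accounts for one table. Put $\delta_0=m2^{1-w}$.

**Lemma 2.7 (adding a table).** *For every table $X$, let $\mathsf W_X$ be a $\gamma$-timely system for the plain sequence. Define a system $\mathsf W$ for the extended sequence as follows: draw $X$ uniformly subject to $X[t,a_t]=y_t$ for all $t\le r$, and run $\mathsf W_X$. Then $\mathsf W$ is $(\gamma+r\delta_0)$-timely.*

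*Proof.* For fixed $a$ and $x$, the masks $(c_t)$ and the shares $(y_t)$ determine each other bijectively. We may therefore generate the experiment by drawing $X$ uniformly, drawing $a$ independently, and setting $y_t=X[t,a_t]$.

Let $\mathsf W'_X$ be the timely system that approximates $\mathsf W_X$. Define $\mathsf W'$ as $\mathsf W$, with $\mathsf W'_X$ in place of $\mathsf W_X$. Fix a timely environment for the extended sequence. Conditioned on $X$, it is a timely environment for the plain sequence, because it can compute $y_t$ from $a_t$. So replacing $\mathsf W$ by $\mathsf W'$ changes the law of the interaction by at most $\gamma$.

By Lemma 2.6, it remains to show that the interaction with $\mathsf W'$ is $\delta_0$-fresh. There is nothing to prove for $t=1$. For $t\ge2$, the pair $(k_{<t},\tau_{<t})$ is a function of $X$, $a_{<t}$ and private coins. Thus $a_t$ is independent of $(X,k_{<t},\tau_{<t})$, which settles the case $t=r+1$.

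For $2\le t\le r$, reveal the $m$ seeds of $a_t$ and their hash values one at a time. For each seed, apply Lemma 2.3 with $Y$ consisting of $k_{<t}$, $\tau_{<t}$, $c_t$, and the seeds and hash values already revealed. The length of $Y$ is at most
$$5\kappa(r-1)+2r\lambda B+4\kappa+5\kappa\le q,$$
and the next seed is independent of $(x,Y)$. Each application costs $2^{1-w}$. Hence $(a_t,y_t)$ can be replaced by an independent uniform pair at a total cost of $\delta_0$. ∎

The last lemma joins two subtrees. A *junction* is a deterministic node with three links, whose messages in each round depend only on the messages it received in earlier rounds.

**Lemma 2.8 (joining siblings).** *Let $\mathsf W_0,\mathsf W_1$ be $\gamma$-timely systems for the extended sequence. Define a system $\mathsf W$ for the plain sequence as follows. Independently for each $t\le r$, draw a uniform pair of shares with $y_t^0\star y_t^1=a_{t+1}$. Run $\mathsf W_i$ on the extended sequence $k^i$ formed from $a$ and $y^i$, with independent coins. Connect $\mathsf W_0$, $\mathsf W_1$ and the environment through a junction. Then $\mathsf W$ is $(2\gamma+3r2^{-\kappa})$-timely.*

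*Proof.* Each $k^i$ has the law of the extended sequence, because either share alone is uniform and independent of the key.

Let $\mathsf W'_i$ be the timely system that approximates $\mathsf W_i$, and obtain $\mathsf W'$ from $\mathsf W$ by making both replacements. Fix a timely environment $\mathsf E$. Call the experiment with $\mathsf W$ *real* and the experiment with $\mathsf W'$ *ideal*. Write $\tau,\tau^0,\tau^1$ for the transcripts on the links to the environment and to the two subsystems.

*Step 1: in the ideal experiment, the interactions $(a,\tau)$, $(k^0,\tau^0)$ and $(k^1,\tau^1)$ are $2^{-\kappa}$-fresh.*

We may draw all shares independently and uniformly, and define $a_{t+1}=y_t^0\star y_t^1$. Fix $t\le r$. Let $F$ consist of the shares with index less than $t$ and all messages before phase $t$. It determines $a_{\le t}$. Since $\mathsf E,\mathsf W'_0,\mathsf W'_1$ are timely, the shares $y_t^0,y_t^1$ are independent and uniform given $F$.

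Let $\Pi$ consist of the messages on all three links in the first $\lambda-1$ rounds of phase $t$. By (1), it has at most $\kappa$ bits. The probability of the messages in $(F,\Pi)$ is a product with one factor for each participant. Only the factor of $\mathsf W'_i$ involves $y_t^i$. So the two shares remain independent given $(F,\Pi)$. Applying Lemma 2.4 for each value of $F$ shows that $(F,\Pi,y_t^0,a_{t+1})$ is within $2^{-\kappa}$ of $(F,\Pi,y_t^0,U)$.

In the last round of phase $t$, the junction's messages are determined by $(F,\Pi)$. The messages of $\mathsf E$ and $\mathsf W'_0$ in that round are independent of $y_t^1$ given $(F,\Pi,y_t^0)$. We may therefore append all these messages without increasing the distance. If $t<r$, the next share $y_{t+1}^0$ is uniform and independent of all the variables listed so far. This proves freshness of $(a,\tau)$ and $(k^0,\tau^0)$. The case of $(k^1,\tau^1)$ is symmetric.

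Since $\mathsf E$ was arbitrary, Lemma 2.6 shows that $\mathsf W'$ is $r2^{-\kappa}$-timely.

*Step 2: the real and ideal experiments are within distance $2\gamma+2r2^{-\kappa}$.*

Put $\rho_i=\mathsf W_i(\tau^i\mid k^i)/\mathsf W'_i(\tau^i\mid k^i)$, with $\rho_i=1$ when the denominator is zero. On each outcome $(a,y^0,y^1,\tau,\tau^0,\tau^1)$ of the ideal experiment, the ratio of the real probability to the ideal probability is $\rho_0\rho_1$. The distance is therefore
$$\mathbb E_{\rm ideal}(1-\rho_0\rho_1)^+\le\mathbb E_{\rm ideal}(1-\rho_0)^++\mathbb E_{\rm ideal}(1-\rho_1)^+.$$

The quantity $(1-\rho_0)^+$ is a function of $(k^0,\tau^0)$ with values in $[0,1]$. The rest of the ideal experiment is an environment for $\mathsf W'_0$: given $k^0$, it draws $y^1$ and runs $\mathsf E$, the junction and $\mathsf W'_1$. This environment need not be timely. By Step 1 and Lemma 2.6, however, we can replace it by a timely environment and change the expectation by at most $r2^{-\kappa}$.

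For that timely environment, the expectation of $(1-\rho_0)^+$ is exactly the distance between its interactions with $\mathsf W'_0$ and with $\mathsf W_0$. This is at most $\gamma$. The same argument applies to $\rho_1$.

The lemma follows from the two steps by the triangle inequality. ∎

### 2.5 The Round Lower Bound

*Proof of Proposition 2.1(b).* Draw an instance as follows. First draw the plain sequence $a$. Independently for each sibling pair and each $t\le r$, draw a uniform pair of shares that combine to $a_{t+1}$. Then draw each table independently and uniformly, subject to producing its node's shares at $a_1,\dots,a_r$. This satisfies (2).

Suppose an algorithm succeeds with probability $2/3$ in
$$T\le(r-1)\max\{m,\ell\}\le(r\lambda-1)\ell$$
rounds. Fix its coins so that it succeeds with probability at least $2/3$ on this distribution.

*Removing the subdivisions.* Divide time into blocks of $\ell$ rounds. A message sent into a subdivided edge cannot affect the messages sent by the other endpoint until $\ell$ rounds later. The interior nodes of the path have no input, so either endpoint can simulate them. Each endpoint can therefore compute its messages for a block from its own input and its tree neighbors' messages in earlier blocks.

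Sending a block at a time gives a protocol on the complete binary tree, with $B$-bit messages and at most $r\lambda-1$ rounds. Its internal nodes are junctions. Let the root send its output to a dummy parent in round $r\lambda$.

*Induction on the height.* For a node $v$, let $H$ be any assignment of the tables on the path from the root to $v$, including that of $v$. Define a system $\mathsf W_{v,H}$ for the plain sequence. Given $a$, it draws the tables strictly below $v$ as above, and runs the protocol in the subtree of $v$. These tables and $H$ determine all items in the subtree.

We claim that if $v$ has height $j$, then $\mathsf W_{v,H}$ is $\gamma_j$-timely for every $H$, where
$$\gamma_0=0,\qquad\gamma_j=2(\gamma_{j-1}+r\delta_0)+3r2^{-\kappa}.$$
At a leaf, $H$ determines the item, so the system does not use $a$. At an internal node with children $u_0,u_1$, apply Lemma 2.7 to each family $(\mathsf W_{u_i,(H,X)})_X$. Then apply Lemma 2.8 to the two resulting systems. The system so constructed is exactly $\mathsf W_{v,H}$, which proves the claim.

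Since $r,m\le N$ and $\kappa\ge w=6d$, we have $\gamma_j\le2\gamma_{j-1}+7N^{-4}$, and hence $\gamma_d\le7N^{-3}$.

The dummy parent, which sends only zeros, is a timely environment. If the whole tree were timely, its output would be independent of $a_{r+1}$. The protocol therefore succeeds with probability at most $1/2+7N^{-3}<2/3$, a contradiction. ∎

### 2.6 Choosing the Parameters

*Proof of Theorems 1.2 and 1.4.* We may assume $\varepsilon<1$. Let $L=N$ for Theorem 1.2 and $L=\sqrt{NM}$ for Theorem 1.4. In both cases the hypothesis is $D+M\le LN^{-\varepsilon}$, and it implies $L\le N$.

Take $\eta=\varepsilon/7$ and $c=c_0+1$, and set
$$m=\Big\lfloor\frac{M}{4d^{c_0}}\Big\rfloor,\qquad r=\Big\lfloor\sqrt{\frac{LN^{-6\eta}}{m+\ell}}\Big\rfloor.$$
Then $m\ge1$, $r\ge\lfloor N^{\eta/2}\rfloor$ and $S\le LN^{-\eta}$, so Proposition 2.1 applies. Since $D+M\le(m+\ell)d^{O_\varepsilon(1)}$, its lower bound is
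$$(r-1)\max\{m,\ell\}\ge\tfrac14N^{-3\eta}\sqrt{L(m+\ell)}\ge N^{-\varepsilon}\sqrt{L(D+M)}.$$
The decoder uses at most $M/4$ words. This proves Theorem 1.2.

For Theorem 1.4 we construct the summary. Algorithm $A_2$ runs a decoder on its items and records the answer if one is found. It also stores its first $f=\lfloor M/4\rfloor$ items, or all of them if there are fewer.

A summary made by $A_1$ holds the state of a further decoder, which has read the stored items of all parts merged so far. If the main operand of $A_1$ was made by $A_2$, then $A_1$ first starts this decoder on that operand's stored items. It then feeds the decoder the stored items of the other operand. It keeps any answer found by this decoder or recorded in either operand. All summaries fit in $M$ words, and no recorded answer is wrong.

Consider any partition of the instance. If some part has at least $S$ items, its decoder finds the answer with probability at least $1-1/N$. Otherwise every part stores at least a $\min\{1,f/S\}$ fraction of its items. The further decoder then reads at least $\min\{N,Nf/S\}$ distinct items. This number is at least $S$, because $S^2\le NM\cdot N^{-2\eta}\le Nf$. The sequence it reads does not depend on any coins, so it finds the answer with probability at least $1-1/N$. ∎

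*Proof of Corollary 1.5.* Apply Theorem 1.4 with $\varepsilon/3$ in place of $\varepsilon$, with $M=\lceil\log^cN\rceil$, and with $\ell=\lceil N^{1/2-\varepsilon}\rceil$. The resulting problem needs at least $N^{1/2-5\varepsilon/6}$ rounds on $\mathcal T_{d,\ell}$. A fully mergeable summary of at most $N^{1/2-\varepsilon}$ words could be merged up this tree in $O(dN^{1/2-\varepsilon})$ rounds, which is fewer. ∎

## 3 Upper Bounds for Streaming Simulation

Build a BFS tree. Number the items so that those of each node, and those of each rooted subtree, form an interval. This takes $O(D)$ rounds, by counting items upwards and assigning intervals downwards. Each node stores its own interval and those of its children's subtrees. With these $O(\Delta)$ words it can route a message towards the holder of any given number.

An interval *crosses* a tree edge if it contains items on both sides of that edge. In any partition of the numbers into intervals, at most two intervals cross a given edge, because the items below the edge themselves form an interval.

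**Lemma 3.1.** *Let $b,j$ be positive integers, and divide the items into blocks of $bj$ consecutive numbers, the last possibly shorter. A streaming algorithm with $M$ words can be run on every block, in numerical order, in $O(b+j(D+M))$ rounds in total. The final state of each block is left at a holder of one of its items. A node with $t$ items uses $O(\Delta+b+t+M+Mt/(bj))$ words.*

*Proof.* Divide every block into at most $j$ groups of at most $b$ consecutive items. The *leader* of a group is the holder of its first item. Each leader floods the edges crossed by its group, so that the holders of the group's items learn their distances to it. These distances are at most $D'\le2D$, where $D'$ is twice the depth of the tree.

A holder at distance $e$ releases the $i$-th item of the group at time $i+D'-e$. The item then travels to the leader without waiting. It is at distance $e'$ from the leader at time $i+D'-e'$, so two items of one group never use an edge at the same time. At most two groups use each edge, and slowing the schedule by a constant factor removes all conflicts.

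Gathering thus takes $O(b+D)$ rounds and $O(1)$ words of buffer per incident edge. Each node leads at most one group that contains other nodes' items, so it stores at most $b$ additional items.

Now pass the state through the leaders of each block in order. Each leader processes its group and pipelines the state to the next leader in $O(D+M)$ rounds. This uses only edges crossed by the block, so all blocks can proceed together at a constant-factor cost. A node with $t$ items meets at most $2+t/(bj)$ blocks, which gives the memory bound. ∎

The order used here depends only on the placement of the items. The guarantee of a randomized algorithm is therefore preserved.

*Proof of Theorem 1.1.* Apply Lemma 3.1 with $b=\lceil\sqrt{N(D+M)}\rceil$ and $j=\lceil N/b\rceil$. There is a single block. Since $M\le b$, the cost is $O(b+D)$ rounds and $O(\Delta+t_{\max}+b)$ words per node. Broadcasting the final state takes another $O(D+M)$ rounds. ∎

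*Proof of Theorem 1.3.* Set
$$b=\big\lceil(NM)^{1/4}\sqrt{D+M}\,\big\rceil,\qquad j=\big\lceil b/(D+M)\big\rceil.$$
Then $b\ge M$ and $bj\ge\sqrt{NM}$. Run $A_2$ on all blocks using Lemma 3.1. This takes $O(b+D)$ rounds. The resulting summaries have at most
$$M\Big(\frac N{bj}+1\Big)\le2\sqrt{NM}\le2bj$$
words in total, and at most $2M+t_{\max}$ of these words are at any one node.

Treat these words as a new input, numbered so that each summary is consecutive. Reading the summaries in turn and merging them with $A_1$ is a streaming algorithm with $O(M)$ words. Apply Lemma 3.1 to it with parameters $b$ and $2j$. There is a single block, and the cost is again $O(b+D)$ rounds. Finally, broadcast the merged summary. Every node uses $O(\Delta+t_{\max}+b)$ words. ∎

## 4 Discussion and future works

Our lower bounds are worst-case statements over problems and networks. They use randomized streaming algorithms and encoded inputs that satisfy a promise. They do not establish hardness for deterministic streaming algorithms, for total functions, or for any standard network statistic. It would be interesting to find a natural statistic that behaves in the same way.

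The lower bounds allow unlimited memory, and the simulations that nearly match them use polynomial memory. With only $O(\Delta+M)$ words of working memory, the $O(\sqrt{NM}+D)$ simulation of [4] remains the best we know for general one-way mergeable summaries. We do not know whether the extra memory in Theorem 1.3 is necessary.

Finally, the factor $N^\varepsilon$ comes from encoding the tables in one-word items. The induction on the tree loses only polylogarithmic factors, so a more efficient encoding would tighten both lower bounds.
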